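# Multivalid Conformal Prediction Below the Statistical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for threshold calibrated, group conditional coverage converge at the rate $T^{-1/2}$, which is usually called statistically optimal. We determine the optimal rate when the learner may shift its grid of calibration buckets by a random offset and the scores have density at least $\lambda$. Up to logarithmic factors, it is $T^{-1}$ for i.i.d. data, $T^{-2/3}$ against oblivious adversaries, and $T^{-1/2}$ against adaptive adversaries. One efficient algorithm attains all three. In the oblivious case our lower bound also matches in the number of groups $k$, the number of buckets $m$, the density bound $\lambda$ and the failure probability $\beta$. The minimax cumulative coverage error, measured uniformly over time, is
$$\tilde\Theta\Big(\min\Big\{\sqrt T,\ \big(2^k mT/(\lambda\beta)\big)^{1/3}\Big\}\Big).$$
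So the statistical rate can be beaten, but only at a price exponential in the number of groups.

## 1 Introduction

A sequential conformal predictor sees features $x_t$, picks a threshold $q_t\in[0,1]$, and outputs the labels whose conformal score is at most $q_t$. Bastani et al. (2022) ask for *multivalid* coverage. They divide $[0,1]$ into $m$ equal buckets and fix $k$ possibly intersecting groups. For each group and bucket, a $1-\delta$ fraction of the rounds with $x_t$ in the group and $q_t$ in the bucket should be covered. On such a subsequence of length $n$, their algorithm MVP misses the target number of covered rounds by $\tilde O(\sqrt{kmn})$. Their Remark 2.1 argues that $\sqrt n$ is best possible, because a learner who used the true quantiles would see fluctuations of that size.

That argument concerns one particular learner. Another could cancel the fluctuations by moving its thresholds slightly within a bucket, unless the quantile is close to a bucket boundary. We therefore let the learner translate the grid by a random offset before the first round. The buckets keep their width, and the offset may be published. We obtain the following results.

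**Three Adversaries, Three Rates.** With all parameters other than $T$ fixed, the best achievable cumulative error is as follows.

| Data | Previous upper bound | Upper bound here | Lower bound here |
|---|---|---|---|
| i.i.d. | $\tilde O(\sqrt T)$ | $O(\log^2T)$ | $\Omega(1)$, trivially |
| oblivious | $\tilde O(\sqrt T)$ | $\tilde O(T^{1/3})$ | $\Omega(T^{1/3})$ |
| adaptive | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | $\tilde\Omega(\sqrt T)$, even with a secret offset |

The oblivious case allows arbitrary distribution shift, arbitrary temporal dependence, and scores trained on all past examples. It excludes only data that reacts to the learner's thresholds or offset.

**An Exponential Price for Intersecting Groups.** At the statistical rate, groups are known to cost only a logarithmic factor. Below it they cost $2^{k/3}$, and the constant in the exponent is tight. With $k=\theta\log_2T$ groups, the optimal oblivious exponent is $\min\{(1+\theta)/3,\,1/2\}$. Thus $\frac12\log_2T$ groups restore the square root barrier.

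**Small Corrections.** Our algorithm runs an MVP-style predictor and then adjusts its thresholds. Adjustments of size $T^{-1/3}$ suffice for the oblivious rate. Against adaptive adversaries, the algorithm still has error $\tilde O(\sqrt n)$ on every group–bucket subsequence of length $n$.

**Scope.** Both the random offset and the lower bound on the density are necessary (Remark 4.1). Our lower bounds concern guarantees that hold at all times up to $T$. We do not determine the best error at a single time announced in advance.

### 1.1 Additional Related Work

Online multivalid prediction begins with Gupta et al. (2022). Noarov et al. (2023) obtain $\tilde O(\sqrt n)$ bias on each of many subsequences, with logarithmic dependence on their number. Our Lemma 3.2 is a guarantee of this known kind. We prove it using the two-point randomization of Foster and Hart (2021) and MVP, in the style of defensive forecasting (Vovk et al., 2005). Without threshold calibration, Gibbs and Candès (2021) get bounded error for one group, and Ramalingam et al. (2025) get $O(\sqrt{kT})$ for $k$ groups. Gui et al. (2026) quantify how much per-round accuracy is lost when marginal coverage is forced to converge faster than $T^{-1/2}$.

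Randomly shifted bins appear in a calibration measure of Błasiok et al. (2023). Gupta and Ramdas (2022) get fast calibration by letting the forecaster name two nearby values. Qiao and Zheng (2024) show that small deliberate biases can cancel the noise of fair coin flips, and they prove a $T^{1/3}$ lower bound for smooth calibration. Ji and Gu (2026) raise that bound to $\sqrt T$. Our lower bounds share two devices with Ji and Gu: the data depends on a cumulative residual whose square is then expanded, and averaging over the learner's coins makes the adversary oblivious. We add the encoding of that residual in group memberships and the search for an unknown boundary.

Oblivious and adaptive adversaries have the same exponent for expected smooth calibration error (Ji and Gu, 2026) and for exact $\ell_1$ calibration (Zou, 2026). In our problem they do not. Finally, treating each pattern of group memberships separately is a standard reduction (see Collina et al., 2026). Our lower bound shows that here an exponential overhead cannot be avoided.

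## 2 Preliminaries

### 2.1 Notation

Let $\mathcal G$ be a collection of $k\ge1$ subsets of a feature space $\mathcal X$. The *type* of $x$ is $\mathcal G(x)=\{G\in\mathcal G:x\in G\}$, and $A\le2^k$ is the number of types. Throughout,
$$m,T\ge2,\qquad 0<\delta\le\tfrac12,\qquad 0<\lambda\le\delta/2,\qquad L\ge9m,\qquad 0<\beta\le\tfrac18.$$
The residual of a threshold $q$ on a score $s$ is $v(q,s)=\mathbf 1[s\le q]-(1-\delta)$. Constants may depend on $\delta$. A tilde hides factors polylogarithmic in $T$, $k$, $m$ and $1/\beta$.

### 2.2 Online Coverage with a Shifted Grid

The learner first chooses an offset $u$, possibly at random. The points of $(u+\frac1m\mathbb Z)\cap(0,1)$ are the *cuts*. They divide $[0,1]$ into at most $m+1$ *buckets*, with each cut belonging to the bucket on its right. Taking $u=0$ gives the buckets of Bastani et al. Each round $t\le T$ then has three steps.

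1. The adversary chooses a distribution for a feature vector $x_t$ and the score $s_t\in[0,1]$ of its true label. The pair is drawn with fresh randomness.
2. The learner sees $x_t$ and outputs $q_t\in[0,1]$.
3. The learner sees $s_t$.

**Definition 2.1.** An adversary is *regular* if, in every distribution it chooses, $s_t$ given $x_t$ has a density with values in $[\lambda,L]$. It is *adaptive* if its choices may depend on all past features, scores and thresholds. It is *oblivious* if they depend only on past features and scores. It is *i.i.d.* if it always makes the same choice.

The upper bound $L$ plays the role of the smoothness assumption of Bastani et al. It may be arbitrarily large, and it does not enter our error bounds.

**Definition 2.2.** For a group $G$ and a bucket $B$, let $n_t^{G,B}$ be the number of rounds $\tau\le t$ with $x_\tau\in G$ and $q_\tau\in B$. Let $V_t^{G,B}$ be the sum of $v(q_\tau,s_\tau)$ over these rounds, and put
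$$\mathrm{Err}=\max_{t\le T}\ \max_{G,B}\ |V_t^{G,B}|.$$
The *minimax oblivious error* is the infimum of the numbers $D$ with the following property: for every collection of $k$ groups, some learner has $\Pr[\mathrm{Err}>D]\le\beta$ against every regular oblivious adversary.

Empirical coverage on $(G,B)$ differs from $1-\delta$ by exactly $V_t^{G,B}/n_t^{G,B}$.

## 3 Our Algorithm and Analysis

In each round the algorithm computes a *proposal* $z_t$ without looking at the offset. It then moves the proposal within its bucket so as to cancel past errors.

Put $h=\lceil\log_2T\rceil$, $M=m2^h$, $\kappa=1/(LM)$ and $\ell=\ln(400kmT^4/\beta)$. A *dyadic interval* is a set $[j2^i/M,(j+1)2^i/M)\subseteq[0,1)$ with $j$ an integer and $0\le i\le h$. Those of length $1/M$ are *cells*, numbered $1,\dots,M$ from left to right. The user chooses a maximum step $\Delta\in(0,1]$ that is a multiple of $1/M$. For a dyadic interval $J$ of length $|J|$, put
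$$d_J=\min\{|J|,\Delta\},\qquad \gamma_J=\lambda d_J,\qquad K_J=\lceil A\ell/\gamma_J^2\rceil .$$
Round $t$ is *$J$-young* if $z_t\in J$ and fewer than $K_J$ earlier rounds had both the type of $x_t$ and a proposal in $J$.

The proposals will be calibrated on the subsequences picked out by two families of *rules*.

- For each group $G$ and dyadic $J$, one rule selects the $J$-young rounds with $x_t\in G$.
- For each type $a$, dyadic $J$, and $J'\in\{J,\ J\cap[d_J,1),\ J\cap[0,1-d_J)\}$, one rule selects the rounds of type $a$ with $z_t\in J'$.

If $A>T$, then every $K_J$ exceeds $T$, and we omit the second family. Whether a rule selects round $t$ is determined by the past, the type of $x_t$ and the cell of $z_t$.

For a rule $S$, a starting time $t_0\le T$ and $\theta\in\{\pm2^{-1},\dots,\pm2^{-h}\}$, define
$$W_t^{S,t_0,\theta}=\prod_{\tau\in[t_0,t]\text{ selected by }S}\big(1+\theta\,v(z_\tau,s_\tau)\big).$$
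Let $C_t^j$ be the sum of $\theta W_{t-1}^{S,t_0,\theta}$ over all $\theta$, all $t_0\le t$, and all rules $S$ that would select round $t$ if $z_t$ were in cell $j$.

Only the next definition involves the offset. A dyadic interval $J$ is *safe* if every cut is at distance at least $|J|$ from it. The *tiles* are the maximal safe dyadic intervals together with the unsafe cells. They partition $[0,1)$.

**Algorithm 1.** Draw $u$ uniformly from $\{0,\frac1M,\dots,\frac{2^h-1}M\}$. Keep a counter $U^{a,J}$, initially zero, for each type $a$ and tile $J$. In round $t$, let $a$ be the type of $x_t$.

1. *Propose.*
   - If $C_t^1\ge0$, set $z_t=0$.
   - Otherwise, if $C_t^M\le0$, set $z_t=1-\kappa$.
   - Otherwise, find $j$ with $C_t^j<0\le C_t^{j+1}$ by binary search. Set $z_t=j/M-\kappa$ with probability $p=C_t^{j+1}/(C_t^{j+1}-C_t^j)$, and $z_t=j/M$ with probability $1-p$.
2. *Steer.* Let $J$ be the tile containing $z_t$.
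   - If the round is $J$-young, output $q_t=z_t$.
   - Otherwise the round is *steered*. Output $q_t=\max\{z_t-d_J,0\}$ if $U^{a,J}>0$, and $q_t=\min\{z_t+d_J,1\}$ if $U^{a,J}\le0$. After seeing $s_t$, add $v(q_t,s_t)$ to $U^{a,J}$.

**Theorem 3.1.** *Against any regular adversary, Algorithm 1 satisfies the following with probability at least $1-\beta$.*

*(a) For all $t,G,B$, we have $|V_t^{G,B}|\le34\sqrt{h\ell\,n_t^{G,B}}$. This holds even if the adversary is adaptive and is told $u$.*

*(b) If the adversary is oblivious, then also*
$$\mathrm{Err}=O\Big(\Big(\frac{\ell^2AmT}{\lambda\beta}\Big)^{1/3}+\frac{h\ell A}{\lambda\Delta}\Big).$$

*(c) If the adversary is i.i.d., then also*
$$\mathrm{Err}=O\Big(\frac{h\ell A^2m}{\lambda\beta}+\frac{h\ell A}{\lambda\Delta}\Big).$$

**Remark 3.1.** With the other parameters fixed, a step $\Delta$ of order $T^{-1/3}$ changes (b) only by logarithmic factors. For each rule and each $\theta$, the sum over $t_0$ can be stored as one lazily updated number. A round then takes $O((|\mathcal G(x_t)|+1)\log^3(mT))$ arithmetic operations and table lookups.

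### 3.1 Analysis

We give the steps here and their proofs in Appendix A. First, the proposals behave like true quantiles on every stretch of time.

**Lemma 3.2.** *With probability at least $1-\beta/4$, the following holds for every rule and every interval of time. If the rule selects $n$ rounds of the interval, then the sum of $v(z_t,s_t)$ over them has absolute value at most $3\sqrt{\ell n}$.*

Second, tiles shrink geometrically as they approach a cut.

**Observation 3.3.** *Each tile $J$ lies in one bucket, and there is a cut within $4|J|$ of all its points. A bucket contains at most $8$ tiles of each length, and at most $8h$ in all. The threshold $q_t$ is always in the same bucket as $z_t$.*

Third, steering in one direction for $n$ rounds moves a counter by about $\gamma_Jn$. This soon outweighs the fluctuations that Lemma 3.2 allows.

**Lemma 3.4.** *Outside a further event of probability at most $\beta/50$, we have $|U^{a,J}|\le7\ell/\gamma_J$ for all $a,J$ at all times.*

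Before steering begins, different types share a single square root bound. Afterwards, each type pays for its own counter. The waiting time $K_J$ balances these two costs.

**Lemma 3.5.** *Suppose the conclusions of Lemmas 3.2 and 3.4 hold. Fix a group $G$, a tile $J$ and a time $t$. Let $N$ be the number of rounds $\tau\le t$ with $x_\tau\in G$ and $z_\tau\in J$. The sum of $v(q_\tau,s_\tau)$ over these rounds has absolute value at most*
$$12\min\{\sqrt{\ell N},\ A\ell/\gamma_J\}.$$

So long tiles have small error however often they are used. Against an oblivious adversary the proposals are independent of the offset, so short tiles are rarely used. Balancing the two cases gives the cube root.

## 4 Lower Bounds

The following bounds hold for every learner, whatever distribution it uses for the offset. The positive constants $c$ and $C_0$ depend only on $\delta$.

**Theorem 4.1.** *For every $k\ge1$ there is a collection of $k$ groups with the following property. For every learner and every $D$ with $m\le D\le c\sqrt T$, some regular oblivious adversary forces*
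$$\Pr[\mathrm{Err}>D]\ \ge\ \frac14\min\Big\{1,\ \frac{c\,2^kmT}{\lambda D^3}\Big\}.$$

**Theorem 4.2.** *Let $\mathcal G=\{\mathcal X\}$. There is a regular adaptive adversary, which is never told the offset, that forces every learner to have*
$$\mathrm{Err}>\frac cm\sqrt{\frac T{\ln T}}-1$$
*with probability at least $1/2$.*

**Corollary 4.3.** *For $T\ge C_0m^2$, the minimax oblivious error is*
$$\tilde\Theta\Big(\min\Big\{\sqrt T,\ \Big(\frac{2^kmT}{\lambda\beta}\Big)^{1/3}\Big\}\Big).$$

### 4.1 Construction

Full proofs are in Appendix B. We represent the learner by a random seed $\omega$. The seed determines the offset and, together with the observed data, every threshold. The interval $I=[\frac12-\frac1{2m},\frac12+\frac1{2m}]$ always contains a cut. Let $b=b(\omega)$ be the smallest one.

**Scores.** For $\mu\in I$, let $Q_\mu$ be the sum of three measures:

- density $\lambda$ on $[0,1]$;
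- mass $1-\delta-\lambda\mu$, spread uniformly on $[\mu-\frac1{4m},\mu-\frac1{8m}]$;
- mass $\delta-\lambda(1-\mu)$, spread uniformly on $[\mu+\frac1{8m},\mu+\frac1{4m}]$.

This is a probability distribution with density in $[\lambda,9m]$, and both added masses are at least $\delta/2$. The function $g_\mu(q)=\mathbb E_{s\sim Q_\mu}v(q,s)$ is increasing, and
$$g_\mu(q)=\lambda(q-\mu)\ \text{ if }|q-\mu|\le\tfrac1{8m},\qquad |g_\mu(q)|\ge\delta/2\ \text{ if }|q-\mu|\ge\tfrac1{4m}.\tag{1}$$

**Groups.** Let $H=2^{k-1}$ and $\mathcal X=\{0,\dots,H-1\}$. One group is $\mathcal X$. For each of the $k-1$ binary digits, another group consists of the $x$ in which that digit is $1$.

The oblivious adversary works in blocks. In each block it guesses the location of $b$ and places the quantile there. A correct guess leaves the learner little room to steer. Meanwhile, the features spell out the leading binary digits of the learner's average cumulative error. A learner that keeps this error small must have residuals that are correlated with it, and one of the digit groups detects the correlation. Put
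$$\sigma^2=\delta(1-\delta),\qquad R=6D,\qquad n=\Big\lceil\frac{100R^2}{\sigma^2}\Big\rceil,\qquad w=\min\Big\{\frac1{8m},\frac{\sigma^2H}{32\lambda R}\Big\}.$$

**Lemma 4.4.** *Let $D\ge m$ and $\mu\in I$. Let $\Omega$ be an event of positive probability, determined by the seed, on which $|b-\mu|\le w$. Consider a block of $n$ consecutive rounds whose scores are drawn independently from $Q_\mu$, and suppose the earlier data was generated obliviously. The features in the block can be chosen as functions of past data so that $\Pr[\mathrm{Err}>D\mid\Omega]>1/4$.*

The adversary has time for about $T/D^2$ guesses, and each covers a fraction of order $mw$ of $I$. This gives Theorem 4.1. The adaptive adversary of Theorem 4.2 does not need to guess. It runs exponential weights over the possible locations of $b$.

**Remark 4.1.** Let $T\ge C_0m^2$. If the offset is deterministic, Lemma 4.4 with $\mu=b$ forces error $\Omega(\sqrt T)$ with one group and i.i.d. scores. So on the fixed grid of Bastani et al., the square root rate is indeed optimal for time-uniform guarantees. Corollary 4.3 shows that the same is true on a shifted grid once $\lambda\le T^{-1/2}$.

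## A Omitted Proofs from Section 3

We use Ville's inequality: a nonnegative supermartingale that starts at $y_0$ ever reaches $y$ with probability at most $y_0/y$. There are fewer than $2M\le4mT$ dyadic intervals.

### Proof of Lemma 3.2

Let $\Phi_t$ be the sum of all the $W_t^{S,t_0,\theta}$, with empty products equal to $1$. There are at most $4mT(k+3T)$ rules, so $\Phi_0\le32kmT^4$. Every $|C_t^j|$ is at most $\Phi_{t-1}$. If $z_t$ is in cell $j$, then
$$\Phi_t-\Phi_{t-1}=C_t^j\,v(z_t,s_t).$$

Condition on the past, the adversary's distribution and $x_t$. Let $g(q)$ be the conditional mean of $v(q,s_t)$. Then $g(0)<0<g(1)$, and $g$ changes by at most $L\kappa\le1/T$ over a distance $\kappa$. In the three cases of the algorithm, the expected increment of $\Phi$ is as follows.

- In the first case it is $C_t^1g(0)\le0$.
- In the second it is $C_t^Mg(1-\kappa)\le|C_t^M|/T$.
- In the third, $pC_t^j+(1-p)C_t^{j+1}=0$. So the expected increment is $(1-p)C_t^{j+1}\big(g(j/M)-g(j/M-\kappa)\big)\le C_t^{j+1}/T$.

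Hence $(1+1/T)^{-t}\Phi_t$ is a supermartingale. Except with probability $e\Phi_0e^{-\ell}\le\beta/4$, every weight stays below $e^\ell$.

Now fix a rule and an interval of time, with $n$ selected rounds and residual sum $V$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\theta V-\theta^2n\le\ell$ for every available $\theta$. If $n\ge4\ell$, choose $\theta$ with the sign of $V$ and with $\frac12\sqrt{\ell/n}<|\theta|\le\sqrt{\ell/n}$. This gives $|V|\le3\sqrt{\ell n}$. If $n<4\ell$, then $|V|\le n\le2\sqrt{\ell n}$. ∎

### Proof of Observation 3.3

Cuts are multiples of $1/M$, so no cell straddles a cut. Neither does a safe interval. Thus each tile lies in one bucket.

An unsafe cell touches a cut. Since $m\ge2$, so does every dyadic interval of length $1/m$, and such an interval is therefore unsafe. Hence a safe tile $J$ has an unsafe parent. That parent has length $2|J|$ and is at distance less than $2|J|$ from some cut, so all of $J$ is within $4|J|$ of that cut.

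It follows that every tile $J$ lies within $4|J|$ of one end of its bucket. This allows at most $8$ tiles per bucket for each of the $h$ possible lengths.

A cell has $K_J\ge M^2>T$, so only safe tiles are steered. For a safe tile, a move of at most $|J|$ stays in the bucket. ∎

### Proof of Lemma 3.4

We may assume $A\le T$, since otherwise no round is steered. Fix $a$ and $J$, and write $d=d_J$ and $\gamma=\gamma_J$.

On rounds of type $a$ with $z_t\in J\cap[d,1)$, let $X_t=\mathbf 1[z_t-d<s_t\le z_t]$. By regularity, $X_t$ has conditional mean at least $\gamma$. So $e^{\gamma/2-X_t}$ has conditional mean at most $1$. The same holds for $\mathbf 1[z_t<s_t\le z_t+d]$ on rounds of type $a$ with $z_t\in J\cap[0,1-d)$.

Apply Ville's inequality for each type, dyadic interval, direction and starting time. There are at most $8mT^3$ choices. Except with probability $\beta/50$, every interval of time containing $n$ such rounds has indicator sum at least $\gamma n/2-\ell$.

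Suppose $U^{a,J}>0$ after round $t$. Let $t_0\le t$ be the last steered round of $(a,J)$ that began with $U^{a,J}\le0$. The counter is at most $1$ after round $t_0$. Every round in $(t_0,t]$ of type $a$ with a proposal in $J$ is steered downward. Those with $z_\tau<d$ have $q_\tau=0$, and almost surely decrease the counter. The remaining $n$ rounds are exactly those selected by the rule for $a$ and $J\cap[d,1)$. On them, $v(q_\tau,s_\tau)=v(z_\tau,s_\tau)-X_\tau$. By Lemma 3.2,
$$U^{a,J}\le1+3\sqrt{\ell n}-\frac{\gamma n}2+\ell\le1+\ell+\frac{9\ell}{2\gamma}\le\frac{7\ell}\gamma.$$

For the lower bound, consider the current run of upward steps. It starts with the counter at least $-1$. Rounds with $z_\tau\ge1-d$ have $q_\tau=1$ and increase the counter. The others are handled as above, using the rule for $J\cap[0,1-d)$. ∎

### Proof of Lemma 3.5

Write $\gamma=\gamma_J$. At most $\min\{N,AK_J\}$ of the rounds are young, and $K_J\le2A\ell/\gamma^2$. On these rounds $q_\tau=z_\tau$. By Lemma 3.2, they contribute at most $3\sqrt2\min\{\sqrt{\ell N},A\ell/\gamma\}$.

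The steered rounds contribute the sum of $U^{a,J}$ over the types $a$ that contain $G$. A type with a nonzero counter accounts for at least $K_J$ of the $N$ rounds. So the number of such types is at most
$$\min\{A,N/K_J\}\le\min\{A,\sqrt{AN/K_J}\}\le\min\{A,\gamma\sqrt{N/\ell}\}.$$
By Lemma 3.4, they contribute at most $7\min\{A\ell/\gamma,\sqrt{\ell N}\}$. Finally, $3\sqrt2+7<12$. ∎

### Proof of Theorem 3.1

By Observation 3.3, $V_t^{G,B}$ is the sum of the contributions of at most $8h$ tiles. Lemma 3.5 and Cauchy–Schwarz give (a), since $12\sqrt8<34$.

For any $y_0>0$, the inequality $1/d_J\le1/|J|+1/\Delta$ shows that the tiles longer than $y_0$ contribute at most
$$\frac{96A\ell}{\lambda}\Big(\frac2{y_0}+\frac h\Delta\Big)\tag{2}$$
to any $|V_t^{G,B}|$. It remains to bound the contribution of the shorter tiles.

*Part (b).* The proposals depend only on the data and on the coins used in step 1. They are therefore independent of $u$. Let $N(y)$ be the number of proposals that lie in tiles of length $y$. A point in such a tile is within $4y$ of a cut. For a fixed point, this has probability at most $(8yM+1)/2^h\le9ym$. Hence $\mathbb EN(y)\le9ymT$.

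Let $Z=\sum_{y\le y_0}\sqrt{N(y)}$, where $y$ ranges over tile lengths. By Lemma 3.5, the short tiles contribute at most $12\sqrt{8\ell}\,Z$ to any $|V_t^{G,B}|$. By Minkowski's inequality,
$$(\mathbb EZ^2)^{1/2}\le\sum_{y\le y_0}\sqrt{9ymT}\le11\sqrt{y_0mT}.$$
So $Z\le22\sqrt{y_0mT/\beta}$, except with probability $\beta/4$. Adding (2) and taking $y_0=(A^2\ell\beta/(\lambda^2mT))^{1/3}$ proves (b).

*Part (c).* We may assume $8A/\beta\le T$, since otherwise the bound follows from $\mathrm{Err}\le T$. Let $\mu_a$ be the $(1-\delta)$-quantile of the score given type $a$. Put $\zeta=\beta/(16Am)$ and $\epsilon=\lambda\zeta/2$. The probability that some $\mu_a$ is within $\zeta$ of a cut is at most $A(2\zeta M+1)/2^h\le\beta/4$. If none is, then every tile of length at most $y_0=\zeta/8$ is at distance at least $\zeta/2$ from every $\mu_a$.

Fix a type $a$ and a dyadic $J$ at distance at least $\zeta/2$ from $\mu_a$. Suppose $J$ is to the right of $\mu_a$; the other case is the same with $v$ negated. A proposal depends on $x_t$ only through its type. So, given the past, the type $a$ and a proposal $z_t\in J$, the residual $v(z_t,s_t)$ has mean at least $\epsilon$. By Hoeffding's lemma, the product of $\exp(2\epsilon^2-4\epsilon v(z_t,s_t))$ over such rounds is a supermartingale.

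There are at most $4mT^2$ pairs $(a,J)$. Except with probability $\beta/50$, for each pair the first $n$ such rounds have residual sum at least $\epsilon n/2-\ell/(4\epsilon)$, for all $n$. Lemma 3.2 bounds the same sum by $3\sqrt{\ell n}$. Hence $n\le49\ell/\epsilon^2$.

Each short tile therefore receives at most $49A\ell/\epsilon^2$ proposals. By Lemma 3.5, the short tiles of a bucket contribute $O(h\ell\sqrt A/\epsilon)$. Adding (2) proves (c).

All the failure probabilities together sum to less than $\beta$. ∎

## B Omitted Proofs from Section 4

Call round $t$ *live* if $|V_\tau^{G,B}|\le D$ for all $\tau<t$ and all $G,B$. The live rounds form an initial segment. Liveness is determined before $s_t$ is drawn. If some round is not live, then $\mathrm{Err}>D$.

Write $v_t=v(q_t,s_t)$. Let $\varepsilon_t=1$ if $q_t\ge b$, and $\varepsilon_t=-1$ otherwise.

### Proof of Lemma 4.4

All probabilities are conditional on $\Omega$, and all sums run over the block. Write $g=g_\mu$ and $\gamma=\lambda w$. Since $\lambda\le\delta/2\le\sigma^2$ and $w\le1/16$, the choice of $w$ gives
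$$4\gamma(1+R/H)\le\tfrac14\sigma^2+\tfrac18\sigma^2=\tfrac38\sigma^2.\tag{3}$$

Let $\chi_t$ indicate that round $t$ is live and that $q_t$ is in one of the two buckets adjacent to $b$. Put $r_t=\chi_tv_t$. During the live part of the block, each $V^{G,B}$ stays within $2D+1\le R/2$ of its value at the start of the block. Hence, for every group $G$,
$$\text{every partial sum of }\ \mathbf 1[x_t\in G]\,r_t\ \text{ lies in }[-R,R].\tag{4}$$

*The features.* Let $\bar r_t$ be the average of $r_t$ over the seed, conditional on $\Omega$, with the data held fixed. Let $Y_t$ be the sum of $\bar r$ from the start of the block through round $t$. By (4), $|Y_t|\le R$. Define
$$\varphi(x)=R\Big(\frac{2x+1}H-1\Big),$$
and let $x_t$ be the least $x\in\mathcal X$ with $|\varphi(x)-Y_{t-1}|\le R/H$.

By induction, $x_t$ is a function of past data alone. So the adversary is oblivious, and the data is independent of the seed, also conditionally on $\Omega$.

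Expanding $x$ in binary writes $\varphi$ as a linear combination of the group indicators. The absolute values of the coefficients sum to at most $3R$. Applying (4) and averaging over the seed gives
$$\Big|\sum_t\varphi(x_t)\bar r_t\Big|\le3R^2.\tag{5}$$

Suppose, for a contradiction, that the whole block is live with probability at least $3/4$.

*Step 1: the learner cannot steer much.* Let $\Lambda=\mathbb E\sum_t\chi_t|g(q_t)|$. The signs of $\varepsilon_t$ and $g(q_t)$ can disagree only when $q_t$ is between $b$ and $\mu$, and there $|g|\le\gamma$ by (1). Thus $\varepsilon_tg(q_t)\ge|g(q_t)|-2\gamma$. Also $\sum_t\varepsilon_tr_t\le R$, since each of the two buckets contributes at most $R/2$. Taking expectations,
$$\Lambda\le R+2\gamma n.\tag{6}$$

There are at most $m-1$ other buckets. On them, $\varepsilon_tg(q_t)\ge\delta/2$ by (1). The sum of $\varepsilon_tv_t$ over their live rounds is at most $mR/2$. So they receive at most $mR/\delta$ live rounds in expectation, and
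$$\mathbb E\sum_t\chi_t\ge\tfrac34n-mR/\delta.\tag{7}$$

*Step 2: averaging does not remove the noise.* Let $\xi_t=v(\mu,s_t)$, so that $|\xi_t|\le1$ and $\mathbb E\xi_t^2=\sigma^2$. Given the seed and the past, $|v_t-\xi_t|$ has mean $|g(q_t)|$. Since $\xi_t$ depends only on the data,
$$\mathbb E[\xi_t\bar r_t]=\mathbb E[\xi_tr_t]\ge\mathbb E\big[\chi_t(\sigma^2-|g(q_t)|)\big].$$
Using $\bar r_t^2\ge2\xi_t\bar r_t-\xi_t^2$, then (7) and $\sigma^2\le\delta$, we get
$$\mathbb E\sum_t\bar r_t^2\ge\tfrac12\sigma^2n-2mR-2\Lambda.\tag{8}$$

*Step 3: the groups bound the noise.* Let $Y$ be the value of $Y_t$ at the end of the block. Expanding $Y^2$ gives
$$\sum_t\bar r_t^2=Y^2-2\sum_t\varphi(x_t)\bar r_t+2\sum_t\big(\varphi(x_t)-Y_{t-1}\big)\bar r_t .$$
The coefficient $\varphi(x_t)-Y_{t-1}$ depends only on past data and has absolute value at most $R/H$. In the expectation of the last sum, we may therefore replace $\bar r_t$ by $r_t$, and then by $\chi_tg(q_t)$. Together with (5), this gives
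$$\mathbb E\sum_t\bar r_t^2\le7R^2+2(R/H)\Lambda.\tag{9}$$

Combine (8) and (9), and then use (6), (3) and $2(m+1)\le R$:
$$\tfrac12\sigma^2n\le7R^2+2mR+2(1+R/H)(R+2\gamma n)\le10R^2+\tfrac38\sigma^2n .$$
So $n\le80R^2/\sigma^2$, which contradicts the choice of $n$. ∎

### Proof of Theorem 4.1

Take $c$ small enough that $n\le T/16$. Partition $I$ into $P=\lceil1/(2wm)\rceil\le1/(wm)$ equal intervals. Each has length at most $2w$. Let $P'=\min\{P,\lfloor T/n\rfloor\}$, and choose the $P'$ intervals most likely to contain $b$. Together they contain $b$ with probability at least $P'/P$.

Give one block of $n$ rounds to each chosen interval of positive probability. In that block apply Lemma 4.4, with $\mu$ the midpoint of the interval and $\Omega$ the event that the interval contains $b$. In any remaining rounds, use $x_t=0$ and $s_t\sim Q_{1/2}$. This adversary is regular and oblivious. The events $\Omega$ are disjoint, so
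$$\Pr[\mathrm{Err}>D]\ge\frac{P'}{4P}\ge\frac14\min\Big\{1,\frac{Twm}{2n}\Big\}.$$
If $w=1/(8m)$, the minimum equals $1$. Otherwise,
$$\frac{Twm}{2n}=\frac{\sigma^2HmT}{64\lambda Rn}\ge\frac{c\,2^kmT}{\lambda D^3}$$
for $c$ small enough. ∎

### Proof of Theorem 4.2

We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Given loss vectors $f_t\in[-1,1]^P$, let $\pi_t(p)\propto\exp(-\eta\sum_{\tau<t}f_\tau(p))$, with $\eta=\sqrt{2\ln P/T}$. Then for every $p$ and every $t\le T$,
$$\sum_{\tau\le t}\langle\pi_\tau,f_\tau\rangle\le\sum_{\tau\le t}f_\tau(p)+\sqrt{2T\ln P}.$$

In this proof, put $R=c_1\sqrt{T/\ln T}$ for a small constant $c_1$, and $D=R/(m+1)-1$. We may assume $D\ge0$, since otherwise $\mathrm{Err}>D$ always. Let $Y_t=\sum_{\tau\le t}v_\tau$. On a live round $t$, we have $|Y_{t-1}|<R$, $|Y_t|\le R$ and $\sum_{\tau\le t}\varepsilon_\tau v_\tau\le R$.

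*The adversary.* Partition $I$ into $P=8T$ equal pieces, numbered from left to right. The adversary draws $s_t$ from $Q_{\mu_t}$, with $\mu_t$ defined below. Write $g_t=g_{\mu_t}(q_t)$. After round $t$, it gives piece $p$ the loss
$$f_t(p)=\begin{cases}g_t&\text{if }q_t\text{ is to the right of piece }p,\\-g_t&\text{if }q_t\text{ is to the left of piece }p,\\-|g_t|&\text{if }q_t\text{ is in piece }p.\end{cases}$$
For $0\le j\le P$, define
$$\psi_t(j)=2\sum_{p\le j}\pi_t(p)-1+Y_{t-1}/R.$$
This is nondecreasing in $j$. If $|Y_{t-1}|<R$, there is a $j^*$ with $\psi_t(j^*-1)\le0\le\psi_t(j^*)$, and $\mu_t$ is the midpoint of piece $j^*$. Otherwise $\mu_t=1/2$. None of this uses the offset.

*One round.* We claim that on every live round,
$$\langle\pi_t,f_t\rangle+Y_{t-1}g_t/R\ge-2/T.\tag{10}$$

- If $q_t$ is to the right of piece $j^*$, then $g_t>0$. The left side equals $\psi_t(j)g_t$, where $j\ge j^*$ counts the pieces entirely to the left of $q_t$. It is therefore nonnegative.
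- If $q_t$ is to the left of piece $j^*$, then $g_t<0$. The left side equals $\psi_t(j)g_t$, where $j\le j^*-1$ counts the pieces not entirely to the right of $q_t$. It is again nonnegative.
- If $q_t$ is in piece $j^*$, then $|g_t|\le1/T$ by (1), and the left side is at least $-2|g_t|$.

*Summing.* Let $T'$ be the number of live rounds, and let $p$ be the piece containing $b$. We always have $f_t(p)\le\varepsilon_tg_t$. Also, $g_t$ is the mean of $v_t$ given the seed and the past. By the regret bound and (10),
$$R\ge\mathbb E\sum_{t\le T'}\varepsilon_tv_t\ge\mathbb E\sum_{t\le T'}f_t(p)\ge-\frac1R\,\mathbb E\sum_{t\le T'}Y_{t-1}v_t-2-\sqrt{2T\ln(8T)}.$$
Since $|v_t|\ge\delta$,
$$-2\sum_{t\le T'}Y_{t-1}v_t=\sum_{t\le T'}v_t^2-Y_{T'}^2\ge\delta^2T'-R^2.$$
Therefore
$$\mathbb ET'\le\frac{2R}{\delta^2}\Big(\frac{3R}2+2+\sqrt{2T\ln(8T)}\Big)\le\frac T2$$
for $c_1$ small enough. If $\mathrm{Err}\le D$, then $T'=T$. By Markov's inequality, this has probability at most $1/2$. Since $m+1\le2m$, the theorem holds for any $c\le c_1/2$. ∎

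### Proof of Corollary 4.3

Put $X=2^km/(\lambda\beta)$.

For the upper bound, run Algorithm 1 with $\Delta=1$. If $X>\sqrt T$, the minimum in the statement is $\sqrt T$, and Theorem 3.1(a) applies. If $X\le\sqrt T$, then $A/\lambda\le X\le(XT)^{1/3}$, so Theorem 3.1(b) gives $\tilde O((XT)^{1/3})$.

For the lower bound, take $D=\min\{c\sqrt T,(cXT/8)^{1/3}\}$. For $C_0$ large enough, $T\ge C_0m^2$ implies $D\ge m$. Theorem 4.1 then gives, for every learner, an adversary with
$$\Pr[\mathrm{Err}>D]\ge\tfrac14\min\{1,8\beta\}=2\beta>\beta.\qquad∎$$
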